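# Secure Index Coding with Computationally Bounded Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure index coding, each receiver must decode one message while learning nothing about any single message on its prohibited list. Liu, Sadeghi, Aboutorab and Sharififar gave two performance bounds and two necessary conditions for feasibility under perfect secrecy. We determine how far these extend when secrecy is required only against polynomial-time receivers, still without shared keys. We first consider decoding with vanishing bit error rate. Assuming one-way functions, their first necessary condition is then also sufficient. When it holds, and assuming also indistinguishability obfuscation and somewhere statistically binding hashing, the capacity region equals the non-secure capacity region of an explicit subgraph of the side information graph. The converse is unconditional and implies their acyclic subgraph bound. In contrast, their polymatroidal bound fails against such receivers if and only if one-way functions exist. It then fails by a factor linear in the number of messages, even with zero-error decoding. Finally, under negligible block error probability, one fixed seven-message problem is feasible if and only if public-key encryption exists.

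## I. Introduction

In index coding [1]–[3], a server uses a single noiseless broadcast to serve receivers that already hold some of the messages. Dau et al. [4] added security requirements, including restrictions on what the receivers themselves may learn. Narayanan et al. [5] showed that suitable shared keys give privacy at the non-secure rate, and that without keys even weak privacy can be impossible.

Liu, Sadeghi, Aboutorab and Sharififar [6] studied the keyless problem with arbitrary prohibited lists. They proved a secure polymatroidal (S-PM) bound and extracted from it a partition of the message subsets, the g-partition. The partition yields a secure maximum acyclic induced subgraph (S-MAIS) bound and two necessary conditions for feasibility. The S-MAIS bound was later sharpened to a secure acyclic chain bound [7].

These results concern receivers with unlimited computing power. The motivating application of [6] is paid video streaming, where the receivers are bounded and the server can use cryptography. We ask which of the obstructions remain in that case, and whether there are others. Our contributions are listed below.

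1. We define a reduced side information graph $\mathcal G^*$ and give two coding schemes with vanishing bit error rate. Both apply to every problem that passes the first condition of [6]. One uses only one-way functions (Theorem 1). The other also uses obfuscation and somewhere statistically binding hashing, and achieves the whole non-secure capacity region of $\mathcal G^*$ (Theorem 2).
2. We prove a matching unconditional converse (Theorem 3). Under the respective assumptions, this settles feasibility and capacity for vanishing bit error rate (Theorem 4). The first condition and the S-MAIS bound remain valid whatever cryptography is used, and security can still multiply the broadcast rate by $\Omega(n)$ for $n$ messages.
3. Assuming one-way functions, we give zero-error codes that beat the S-PM bound by a factor $n/16$ (Theorem 5) and that violate the second condition of [6]. Any violation of the S-PM bound implies that one-way functions exist (Theorem 6).
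4. For negligible block error probability, we exhibit a problem whose feasibility is equivalent to the existence of public-key encryption (Theorem 7).

Computational security is known to overcome entropy bounds in secret sharing [8]. The work closest in spirit to ours is on wiretap coding, where Ishai et al. showed that a simple necessary condition becomes sufficient against efficient eavesdroppers, using ideal obfuscation [9] or, for binary inputs, indistinguishability obfuscation [10]. Our second scheme borrows the punctured programming method of Sahai and Waters [11] and the block-by-block hybrid argument of Hubáček and Wichs [12].

Section II gives the model, Section III the schemes, and Section IV the converses and separations. Section V lists what remains open.

We write $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$ and $X_S=(X_i,i\in S)$. The symbol $U$ denotes a fresh uniform string of the appropriate length.

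## II. System Model

There are $n$ independent uniform messages $X_i\in\{0,1\}^{t_i}$. The server broadcasts an $r$-bit deterministic function $Y$ of them. Receiver $i$ knows $X_{A_i}$, where $i\notin A_i$, and outputs $\hat X_i=\psi_i(Y,X_{A_i})$. Put
$$T_i=A_i\cup\{i\},\qquad B_i=T_i^c.$$
Receiver $i$ has a prohibited list $P_i\subseteq B_i$, and we call $(k,j)$ a *prohibited pair* if $j\in P_k$. The side information graph $\mathcal G$ has an edge $(\ell,i)$ whenever $\ell\in A_i$. In examples, unspecified prohibited lists are empty.

In [6], decoding has zero error and $X_j$ is independent of $(Y,X_{A_k})$, equivalently of $(Y,X_{T_k})$, for each prohibited pair. The closure of the resulting set of tuples $(t_i/r,i\in[n])$ is $\mathscr C(\mathcal G,\mathbf P)$. With no prohibited pairs, it is the non-secure region $\mathscr C(\mathcal G)$.

For bounded receivers, we fix the problem and let a security parameter $\lambda$ grow. Two sequences of random variables are *indistinguishable*, written $\approx$, if every polynomial-size circuit family tells them apart with negligible advantage, that is, advantage $\lambda^{-\omega(1)}$. All cryptographic assumptions refer to such adversaries.

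A *code family* has one code for each $\lambda$, with $r\ge\lambda$. Its lengths, encoder and decoders are computable in deterministic time polynomial in $\lambda$. It has rate $\mathbf R\in[0,\infty)^n$ if $t_i/r\to R_i$ for all $i$. It is *computationally secure* if
$$(Y,X_{T_k},X_j)\approx(Y,X_{T_k},U)\quad\text{for every prohibited pair }(k,j).\tag{1}$$
We use two decoding criteria.

- **Block decoding:** the probability that some $\hat X_i\ne X_i$ is negligible.
- **Bitwise decoding:** the expected total number of wrongly decoded bits is $o(r)$.

Bitwise decoding does not relax secrecy. In (1), every bit of $X_j$ is protected and receiver $k$ is given all of $X_k$.

Let $\mathscr C_{\rm blk}$ and $\mathscr C_{\rm bit}$ be the closures of the sets of rates of secure families under the two criteria. Repeating a fixed code $\lambda$ times gives a family, so
$$\mathscr C(\mathcal G,\mathbf P)\subseteq\mathscr C_{\rm blk}\subseteq\mathscr C_{\rm bit}.\tag{2}$$
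For each region, the *broadcast rate* is the reciprocal of the largest $R$ such that the region contains $(R,\dots,R)$. We write $\beta(\mathcal G)$, $\beta(\mathcal G,\mathbf P)$, $\beta_{\rm blk}$ and $\beta_{\rm bit}$ accordingly. A problem is *feasible* in a model if its broadcast rate there is finite.

One-way functions exist if and only if pseudorandom generators do [13]. We write $\mathrm{PRG}$ for a generator with a $\lambda$-bit seed and whichever polynomial output length is needed.

## III. Two Computationally Secure Coding Schemes

### A. A Reduced Side Information Graph

**Definition 1.** A set $S\subseteq[n]$ is *closed* if, for every prohibited pair $(k,j)$,
$$B_k\setminus\{j\}\subseteq S\quad\Longrightarrow\quad j\in S.\tag{3}$$
Let $\operatorname{cl}(S)$ be the smallest closed superset of $S$. Receiver $i$ is *blocked* if $i\in\operatorname{cl}(B_i)$. If no receiver is blocked, the *reduced graph* $\mathcal G^*$ gives receiver $i$ the side information
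$$D_i=A_i\setminus\operatorname{cl}(B_i).$$

Closures, and hence $\mathcal G^*$, are found in time polynomial in $n$ by applying (3) repeatedly. Both schemes rest on the following classification.

**Lemma 1.** Suppose no receiver is blocked. Fix a prohibited pair $(k,j)$, and put $T=T_k$ and $T^+=T\cup\{j\}$. Every receiver $i$ is of exactly one of the following types:

- *locked:* $D_i\not\subseteq T^+$;
- *outer:* $D_i\subseteq T^+$ and $i\notin T^+$;
- *inner:* $D_i\cup\{i\}\subseteq T$.

In particular, $j$ is locked, so $T^+\ne[n]$.

*Proof.* The types are clearly disjoint. If $i$ is neither locked nor outer, then $\operatorname{cl}(B_i)^c=D_i\cup\{i\}\subseteq T^+$. Taking complements gives $B_k\setminus\{j\}\subseteq\operatorname{cl}(B_i)$. By (3), $j\in\operatorname{cl}(B_i)$, so $i$ is inner. ∎

The next lemma lets us describe the schemes with a randomized server.

**Lemma 2.** Suppose one-way functions exist and no receiver is blocked. Consider a family of rate $\mathbf R$ whose encoder may toss coins and whose decoders always make $o(r)$ bit errors. Suppose that for each prohibited pair there is a randomized polynomial-time algorithm $\mathrm{Sim}$ with
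$$(Y,X_T,X_j)\approx(\mathrm{Sim}(X_T),X_T,X_j).\tag{4}$$
Then $\mathbf R\in\mathscr C_{\rm bit}$, provided $\lambda=o(r)$.

*Proof.* Lengthen each message by a $\lambda$-bit piece $K'_i$, which is not decoded, and use $\mathrm{PRG}(K'_1\oplus\dots\oplus K'_n)$ as the coins. Since $T^+\neq[n]$, the seed is uniform and independent of the original messages and $K'_{T^+}$ together. Hence (4) still holds for the lengthened messages.

On the right of (4), replacing $X_j$ by $U$ does not change the distribution. Moreover, (4) implies $(\mathrm{Sim}(X_T),X_T,U)\approx(Y,X_T,U)$. This proves (1). ∎

### B. A Clique Covering Scheme Based on One-Way Functions

Let $J_1,\dots,J_q$ be cliques of $\mathcal G^*$, with repetitions allowed, such that each message lies in exactly $p$ of them. The least possible ratio $q/p$ is the fractional clique covering number $\bar\chi_f(\mathcal G^*)$, which is at most $n$.

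Message $\ell$ consists of a $\lambda^2$-bit *payload* $M_{\ell,a}$ for each $a$ with $\ell\in J_a$, and a $\lambda$-bit *key piece* $K_{\ell,i,a}$ for each $i\in[n]$ and $a\in[q]$. For each $a$, the server draws a seed $s_a$ and sends one *body* and $|J_a|$ *headers*:
$$\mathrm{PRG}(s_a)\oplus\bigoplus_{\ell\in J_a}M_{\ell,a},\qquad\qquad s_a\oplus\bigoplus_{\ell\in D_i}K_{\ell,i,a}\quad(i\in J_a).$$

**Theorem 1.** If one-way functions exist and no receiver is blocked, then $\beta_{\rm bit}\le\bar\chi_f(\mathcal G^*)\le n$.

*Proof.* Receiver $i\in J_a$ obtains $s_a$ from its header and then $M_{i,a}$ from the body. It misses only its $O(\lambda)$ key bits. All rates tend to $p/q$.

Fix a prohibited pair. Different values of $a$ use independent pieces, so we may simulate them separately. The header of a locked receiver is masked by a piece that lies outside $X_{T^+}$ and is used nowhere else. It is therefore uniform and independent of the rest of the view $(Y,X_{T^+})$. There are three cases.

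1. *$J_a$ has an inner member $i$.* Then $J_a\subseteq D_i\cup\{i\}\subseteq T$, so no member is outer. The simulator draws $s_a$ and computes the body and the inner headers from $X_T$.
2. *$J_a$ has an outer member $i$.* Every other member $i'$ has $i\in D_{i'}$ and so is locked. The header of $i$ and the body are jointly uniform given $X_{T^+}$, because $s_a$ and $M_{i,a}$ are.
3. *All members are locked.* Once the headers are replaced by uniform strings, $s_a$ occurs only in $\mathrm{PRG}(s_a)$. The body is then indistinguishable from uniform.

Thus (4) holds, and Lemma 2 applies. ∎

**Example 1.** Let $(A_1,\dots,A_4)=(\{2\},\{3\},\{4\},\{1\})$ and $P_1=\{3\}$. Rule (3) adds $3$ to every set containing $4$. No receiver is blocked, and $\mathcal G^*$ differs from $\mathcal G$ only in that $D_2=\emptyset$. Assuming one-way functions, $\beta_{\rm bit}\le4$.

Under block decoding the problem is infeasible, since receiver 1 can run the decoders of receivers 4 and 3 in turn. The scheme breaks this chain by withholding a few bits of $X_4$. So bitwise decoding is essential in Theorem 1, and likewise in Theorem 2 below.

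### C. A General Scheme Based on Obfuscation

We now secure an arbitrary, possibly nonlinear, index code for $\mathcal G^*$. We use three standard tools.

- **A puncturable pseudorandom function** $F$. This is a pseudorandom function with uniform $\lambda$-bit keys. From a key $v$ and an input $x$, one can compute a key $v\{x\}$ that evaluates $F_v$ everywhere except at $x$. If $x$ is chosen independently of $v$, then $(v\{x\},F_v(x))\approx(v\{x\},U)$. One-way functions give such functions for all polynomial input and output lengths (see [11]).
- **An indistinguishability obfuscator** $i\mathcal O$. It maps a circuit, in randomized polynomial time, to a circuit computing the same function. Obfuscations of equivalent circuits of equal size are indistinguishable. See [14] for a construction from well-studied assumptions.
- **A somewhere statistically binding (SSB) hash with local opening** [12], [15]. A hash key $hk$ is generated for a number of blocks $N\le2^\lambda$ and a position $a\in[N]$. A string of $N$ constant-size blocks has a digest, and each block has an efficiently computable opening that verifies against the digest. Key, digest and opening sizes, and verification time, are bounded by a fixed polynomial in $\lambda$. Keys for different positions are indistinguishable. Except with negligible probability over $hk$, no digest can be opened to two different values at position $a$.

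The idea is to encrypt the codeword and give each receiver an obfuscated decoder. On incorrect side information, this decoder returns a pseudorandom decoy. An adversary testing a candidate for $X_j$ may be able to run the decoder of an outer receiver, but cannot tell whether it obtained the message or a decoy.

Fix a zero-error code $(\phi,\psi_1,\dots,\psi_n)$ for $\mathcal G^*$, with message lengths $\tau_i$ and codeword length $r_0$. Message $\ell$ consists of $\lambda$-bit key pieces $K_{\ell,1},\dots,K_{\ell,n}$ and a payload $M_\ell$ of $N$ blocks $M_\ell[b]\in\{0,1\}^{\tau_\ell}$. Write $M[b]=(M_\ell[b],\ell\in[n])$.

The server draws keys $u,v_1,\dots,v_n$ for $F$ and a hash key $hk$ for position 1. It computes
$$c[b]=\phi(M[b])\oplus F_u(b),\qquad b\in[N].$$
Let $h_0$ be the digest of $c$ and $h_\ell$ the digest of $M_\ell$, with blocks padded to a common length. Define
$$\kappa_i=\bigoplus_{\ell\in D_i}K_{\ell,i},\qquad e_i=\big(\mathrm{PRG}(\kappa_i),(h_\ell)_{\ell\in D_i}\big),$$
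where this generator outputs $2\lambda$ bits.

The circuit $\Pi_i$ contains $hk,h_0,e_i,u,v_i$. Its input consists of a $\lambda$-bit string $\kappa$, digests $(\eta_\ell)_{\ell\in D_i}$, an index $b\in[N]$, and blocks $\gamma,(\mu_\ell)_{\ell\in D_i}$ with openings. It runs the following lines.

1. Verify $\gamma$ against $h_0$ and each $\mu_\ell$ against $\eta_\ell$, all at position $b$. If a check fails, output $\bot$.
2. Set $e=(\mathrm{PRG}(\kappa),(\eta_\ell)_{\ell\in D_i})$.
3. If $e=e_i$, output $\psi_i(\gamma\oplus F_u(b),(\mu_\ell)_{\ell\in D_i})$ and stop.
4. Output $F_\sigma(b)\in\{0,1\}^{\tau_i}$, where $\sigma=F_{v_i}(e)\in\{0,1\}^\lambda$.

The broadcast is $Y=(c,hk,i\mathcal O(\Pi_1),\dots,i\mathcal O(\Pi_n))$.

All circuits here and in the proof have size bounded by one polynomial in $\lambda$, independent of $N$, and are padded to that size. Hence $Y$ fits in $r=r_0N+w(\lambda)$ bits for a fixed polynomial $w(\lambda)\ge\lambda$. We take $N=\lambda w(\lambda)$.

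**Theorem 2.** Suppose that one-way functions, indistinguishability obfuscation and SSB hashing with local opening exist. If no receiver is blocked, then $\mathscr C(\mathcal G^*)\subseteq\mathscr C_{\rm bit}$.

*Proof.* Receiver $i$ can compute $\kappa_i$ and all the required digests and openings. Running its circuit for each $b$ gives $M_i$ without error. The rates tend to $\tau_i/r_0$. By Lemma 2, it remains to prove (4).

Fix a prohibited pair. We modify the experiment that generates $(Y,X_{T^+})$ in polynomially many indistinguishable steps. Throughout, $h_0$ is the digest of the current $c$. Let $\Delta_i$ be $\Pi_i$ with line 3 deleted. It contains only $hk$, $h_0$ and $v_i$.

*Step 1: locked receivers.* For locked $i$, the string $\kappa_i$ is masked by a piece that lies outside $X_{T^+}$ and is used nowhere else. We may therefore replace $\mathrm{PRG}(\kappa_i)$ by a uniform $2\lambda$-bit string. With probability at least $1-2^{-\lambda}$, this string is outside the image of the generator, and line 3 never produces an output. By the security of $i\mathcal O$, we may replace $\Pi_i$ by $\Delta_i$.

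*Step 2: outer payloads.* Treat the outer receivers $i$ one at a time. Note that $M_i$ is not part of $X_{T^+}$, while $e_i$ is a function of $hk$ and $X_{T^+}$.

Line 4 is never reached with $e=e_i$, so we may replace $v_i$ in $\Pi_i$ by $v_i\{e_i\}$. Next, replace the uniform payload $M_i$ by $(F_\sigma(b))_{b\in[N]}$ for a fresh key $\sigma$. Then replace $\sigma$ by $F_{v_i}(e_i)$, using security at the punctured point. Finally, restore $v_i$ in the circuit. From now on,
$$M_i[b]=F_{F_{v_i}(e_i)}(b)\qquad\text{for all outer }i\text{ and all }b.\tag{5}$$

*Step 3: erasing the codeword.* Let $M^\circ_\ell=M_\ell$ for $\ell\in T$, and $M^\circ_\ell=0$ otherwise. For $0\le a\le N$, define experiment $\mathsf H_a$ by two changes to the outcome of Step 2:

- for $b\le a$, set $c[b]=\phi(M^\circ[b])\oplus F_u(b)$;
- the circuits of outer receivers skip line 3 when $b\le a$.

Thus $\mathsf H_0$ is the outcome of Step 2. We pass from $\mathsf H_{a-1}$ to $\mathsf H_a$ in four moves.

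(a) Generate $hk$ for position $a$. This is undetectable, since the rest of the experiment is an efficient randomized function of $hk$. We disregard the negligible event that binding fails.

(b) Let $i$ be inner or outer. Any input that passes line 1 with $b=a$ and $e=e_i$ must have $\gamma=c[a]$ and $\mu_\ell=M_\ell[a]$ for all $\ell\in D_i$. On such an input, line 3 outputs $M_i[a]$. For outer $i$, line 4 gives the same value by (5), so we let the circuit skip line 3 at $b=a$. For inner $i$, we hardwire $M_i[a]$ as the output of line 3 at $b=a$. No circuit now evaluates $F_u(a)$, so we replace $u$ by $u\{a\}$ in the circuits. None of these changes alters the function computed by a circuit.

(c) The key $u$ now enters the experiment only through $u\{a\}$ and the pad $F_u(a)$ in $c[a]$. Replace this pad by a uniform string, change $\phi(M[a])$ to $\phi(M^\circ[a])$, and restore the pad.

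(d) For inner $i$ we have $D_i\cup\{i\}\subseteq T$, and hence
$$\psi_i\big(\phi(M^\circ[a]),(M_\ell[a])_{\ell\in D_i}\big)=M_i^\circ[a]=M_i[a].$$
By binding, restoring $u$ and removing the hardwired values again preserves every function. Do so, and then generate $hk$ for position 1. This is $\mathsf H_a$.

*Step 4: the simulator.* In $\mathsf H_N$, each outer circuit is equivalent to $\Delta_i$, and we replace it by $\Delta_i$. The string $c$ and the inner circuits depend only on $X_T$ and the server's coins. All other circuits are of the form $\Delta_i$. Thus $Y$ is generated efficiently from $X_T$ alone, which proves (4). ∎

## IV. Performance Bounds and Conditions for Feasibility

### A. A Matching Outer Bound

A secure code cannot make use of the side information deleted in Definition 1, because random guesses serve the decoder equally well.

**Theorem 3.** The following hold without any cryptographic assumption. If receiver $i$ is blocked, then $R_i=0$ for every $\mathbf R\in\mathscr C_{\rm bit}$. If no receiver is blocked, then $\mathscr C_{\rm bit}\subseteq\mathscr C(\mathcal G^*)$.

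*Proof.* Take a secure family of rate $\mathbf R$ and a receiver $i$. Choose a chain
$$B_i=S_0\subset S_1\subset\dots\subset S_d=\operatorname{cl}(B_i)$$
in which $S_p=S_{p-1}\cup\{j_p\}$, the pair $(k_p,j_p)$ is prohibited, and $B_{k_p}\subseteq S_p$. Obtain $Z^p$ from $X_{T_i}$ by replacing messages $j_1,\dots,j_p$ with fresh uniform strings. The codeword $Y$ is still computed from the true messages.

The true messages remaining in $Z^p$ are indexed by $S_p^c\subseteq T_{k_p}$. Therefore one efficient randomized map takes the two sides of (1), for the pair $(k_p,j_p)$, to $(Y,Z^{p-1})$ and $(Y,Z^p)$. It follows that $(Y,Z^0)\approx(Y,Z^d)$.

Consider the test that compares $\psi_i(Y,Z_{A_i})$ with $Z_i$ at a random bit position. It is efficient, and $t_i$ is polynomial in $\lambda$. Hence the expected Hamming distance satisfies
$$\mathbb E\,d_H\big(\psi_i(Y,Z^d_{A_i}),Z^d_i\big)=o(r).\tag{6}$$

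If $i$ is blocked, $Z_i^d$ is independent of the decoder's input. The left side of (6) is then $t_i/2$, so $R_i=0$.

If no receiver is blocked, then $Z^d_i=X_i$, and (6) describes a randomized decoder that uses only $Y$ and $X_{D_i}$. Fixing the best coins for each receiver gives a code for $\mathcal G^*$ with at most $\varepsilon r$ expected bit errors in total, where $0<\varepsilon=o(1)$.

We remove the errors by the standard translation argument (cf. [16]). Let $t=\sum_it_i=O(r)$. The set $E$ of message tuples causing at most $2\varepsilon r$ errors has density at least $1/2$. Some $t+1$ translates of $E$ cover $\{0,1\}^t$, since $t+1$ random translates miss at most $1/2$ a point in expectation.

The server sends the index of a translation that moves its tuple into $E$, the codeword of the translated tuple, and the resulting error pattern. Each receiver translates its side information, decodes, corrects and translates back. This is a zero-error code for $\mathcal G^*$ of length at most
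$$r+\log_2(t+1)+\log_2\sum_{s\le2\varepsilon r}\binom ts+2=r+o(r).$$
Hence $\mathbf R\in\mathscr C(\mathcal G^*)$. Both conclusions pass to closures. ∎

Theorems 1–3 together give our main result.

**Theorem 4.** If one-way functions exist, a problem is feasible under bitwise decoding if and only if no receiver is blocked. Under the assumptions of Theorem 2, every such problem satisfies
$$\mathscr C_{\rm bit}=\mathscr C(\mathcal G^*),\qquad\beta_{\rm bit}=\beta(\mathcal G^*).$$

In Example 1 the graph $\mathcal G^*$ is acyclic, so the broadcast rate 4 is optimal. The next example shows that passing from $\mathcal G$ to $\mathcal G^*$ can be expensive.

**Example 2.** Take $n=3m$ messages $a_s,b_s,c_s$, $s\in[m]$, with
$$B_{a_s}=\{b_1,\dots,b_{s-1}\},\quad B_{b_s}=\emptyset,\quad B_{c_s}=\{a_s,b_s\},\quad P_{c_s}=\{a_s\}.$$
The messages of each letter form a clique, so $\beta(\mathcal G)\le3$. However, $\operatorname{cl}(B_{a_s})=\{a_\ell,b_\ell:\ell<s\}$. No receiver is blocked, and $\{a_1,\dots,a_m\}$ is acyclic in $\mathcal G^*$. Theorem 3 and the MAIS bound [2] give $\beta_{\rm bit}\ge n/3$. The problem is feasible even with perfect secrecy: send each $X_{a_s}\oplus X_{b_s}$, together with $\bigoplus_sX_{c_s}$.

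### B. The g-Partition and the Bounds Based on It

We restate the relevant definitions of [6]. Join $S$ to $S\setminus\{j\}$ whenever $(k,j)$ is a prohibited pair and $B_k\subseteq S$. The *g-subsets* are the connected components with more than one member. The *first condition* [6, Theorem 3] rejects a problem if some g-subset contains sets $S,S'$ with $S'\cup\{i\}\subseteq S$ and $S'\subseteq B_i$ for some $i$.

Let $\beta_{\rm MAIS}$ denote the largest size of a vertex set inducing an acyclic subgraph. Each g-subset $\mathcal N$ receives a number $\rho(\mathcal N)$, initially $\max_{S\in\mathcal N}\beta_{\rm MAIS}(\mathcal G|_S)$. Suppose that $S'\in\mathcal N'$ and $S\in\mathcal N$ lie in distinct g-subsets, with $S'\subseteq S$. If $W\subseteq S\setminus S'$ is acyclic and $S'\subseteq B_i$ for all $i\in W$, then $\rho(\mathcal N)$ is raised to $\rho(\mathcal N')+|W|$ whenever that is larger.

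The bound $\beta_{\text{S-MAIS}}$ [6, Theorem 4] is the maximum of $\beta_{\rm MAIS}(\mathcal G)$ and the final numbers. The *second condition* [6, Theorem 5] rejects a problem if $\rho(\mathcal N)>|S|$ for some $S\in\mathcal N$.

**Proposition 1.** The first condition rejects a problem if and only if some receiver is blocked. If none is blocked, then
$$\beta_{\text{S-MAIS}}\le\beta_{\rm MAIS}(\mathcal G^*)\le\beta(\mathcal G^*)\le\beta_{\rm bit}.$$

*Proof.* Joined sets have the same closure, and applications of (3) connect every set to its closure. So two sets lie in one component exactly when their closures agree.

If the first condition rejects, then $i\in\operatorname{cl}(S)=\operatorname{cl}(S')\subseteq\operatorname{cl}(B_i)$. Conversely, if $i$ is blocked, take $S'=B_i$ and $S=\operatorname{cl}(B_i)$.

Now suppose no receiver is blocked. We show by induction that the common closure of the sets in $\mathcal N$ contains $\rho(\mathcal N)$ vertices forming an acyclic set of $\mathcal G^*$. This holds initially because $\mathcal G^*$ is a subgraph of $\mathcal G$.

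At an update, let $W'\subseteq\operatorname{cl}(S')$ be such a set for $\mathcal N'$. Every $i\in W$ has $W'\subseteq\operatorname{cl}(B_i)$, so $i\notin W'$ and $D_i\cap W'=\emptyset$. Thus $W'\cup W\subseteq\operatorname{cl}(S)$ is acyclic in $\mathcal G^*$ and has the required size. This proves the first inequality. The others follow from [2] and Theorem 3. ∎

**Remark 1.** Each edge height in the chain bound of [7] is a sum of sizes of acyclic sets stacked in the same way, so it is at most $\beta_{\rm MAIS}(\mathcal G^*)$. For the problems considered here, the resulting bound on the broadcast rate is therefore at most $\beta_{\rm MAIS}(\mathcal G^*)+2$. It remains valid against bounded receivers up to an additive 2.

### C. The Polymatroidal Bound and One-Way Functions

The S-PM region $\mathscr R_{\text{S-PM}}$ [6, Theorem 2] contains $\mathscr C(\mathcal G,\mathbf P)$. It consists of the tuples $\mathbf R$ for which some monotone submodular function $g$, with $g(\emptyset)=0$ and $g([n])\le1$, satisfies
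$$g(B\cup\{i\})-g(B)=R_i\qquad(i\in[n],\ B\subseteq B_i),\tag{7}$$
$$g(B_k)=g(B_k\setminus\{j\})\qquad(k\in[n],\ j\in P_k).\tag{8}$$

**Theorem 5.** For every $n=4m$ there is an $n$-message problem, feasible with perfect secrecy, for which the S-PM bound gives $\beta(\mathcal G,\mathbf P)\ge n/4$. If one-way functions exist, the same problem has $\beta_{\rm blk}\le4$, attained with zero decoding error.

*Proof.* The messages are $a_s,b_s,c_s,d_s$ for $s\in[m]$. Put $W_s=\{b_\ell,c_\ell:\ell\le s\}$ and
$$B_{a_s}=W_{s-1},\quad B_{b_s}=\emptyset,\quad B_{c_s}=\{b_s\},\quad B_{d_s}=\{a_s,b_s,c_s\},\quad P_{d_s}=\{c_s\}.$$
Sending $X_{a_s}\oplus X_{b_s}$, $X_{a_s}\oplus X_{c_s}$ and $X_{d_s}$ for every $s$ gives a perfectly secure code.

Let $g$ certify a symmetric rate $R$. By (8), subadditivity and (7),
$$g(\{a_s,b_s,c_s\})=g(\{a_s,b_s\})\le2R=g(\{b_s,c_s\}).$$
So adding $a_s$ to $\{b_s,c_s\}$ does not increase $g$. By submodularity, neither does adding it to $W_s$. Therefore
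$$g(W_s)=g(W_s\cup\{a_s\})\ge g(W_{s-1}\cup\{a_s\})=g(W_{s-1})+R.$$
Summing over $s$ gives $mR\le1$.

For the computational code, let every message have $\lambda^2$ bits. Write $X_i=(K_i,M_i)$, where $K_i$ has $\lambda$ bits. Send
$$\bigoplus_sM_{a_s},\quad\bigoplus_sM_{b_s},\quad\bigoplus_s\big(X_{c_s}\oplus\mathrm{PRG}(K_{a_s})\big),\quad\bigoplus_sX_{d_s},\quad(K_{a_s}\oplus K_{b_s})_{s\in[m]}.$$
The length is $4\lambda^2+O(\lambda)$. Each receiver knows all other messages of its own letter. In addition, receivers $a_s$ and $b_s$ know each other's messages, and receiver $c_s$ knows every $X_{a_\ell}$. Hence all receivers decode exactly.

Given $X_{T_{d_s}}$, the broadcast is efficiently computable from
$$M_{a_s},\quad M_{b_s},\quad K_{a_s}\oplus K_{b_s},\quad X_{c_s}\oplus\mathrm{PRG}(K_{a_s}).$$
The first three strings, $K_{a_s}$, $X_{c_s}$ and $X_{T_{d_s}}$ are mutually independent. So the generator's output can be replaced by a uniform string, after which the view is independent of $X_{c_s}$. This proves (1). ∎

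**Example 3.** The second condition also fails if one-way functions exist. Let
$$(A_1,\dots,A_6)=(\{2\},\{1\},\{1\},\{1\},\{6\},\{3,5\}),\qquad P_5=\{3\},\quad P_6=\{4\}.$$
Then $\operatorname{cl}(\{1,2\})=\{1,2,3,4\}$ contains the acyclic set $\{2,3,4\}$. Since $3>2$, the second condition rejects the problem. Yet with $\lambda$-bit messages, the code
$$Y=\big(X_1\oplus X_2,\ (X_3,X_4)\oplus\mathrm{PRG}(X_1),\ X_5,\ X_6\big)$$
has zero error. It satisfies (1) because $X_2$ masks the seed from receivers 5 and 6.

The assumption of one-way functions cannot be weakened.

**Theorem 6.** The following are equivalent.

1. One-way functions exist.
2. Every problem that passes the first condition is feasible under bitwise decoding.
3. Some problem has $\mathscr C_{\rm blk}\not\subseteq\mathscr R_{\text{S-PM}}$.
4. Some problem has $\mathscr C_{\rm bit}\not\subseteq\mathscr R_{\text{S-PM}}$.

*Proof.* Statement 1 implies 2 by Theorem 1 and Proposition 1. It implies 3 by Theorem 5 with $m=5$. Statement 3 implies 4 by (2). In Example 1, any symmetric rate in $\mathscr R_{\text{S-PM}}$ satisfies $2R=g(\{3,4\})=g(\{4\})=R$, so 2 implies 4.

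Assume 4. Since $\mathscr R_{\text{S-PM}}$ is closed, some secure family has a rate $\mathbf R$ outside it. As in [6], put $g_\lambda(S)=H(Y\mid X_{S^c})/r$. This function is monotone and submodular, with $g_\lambda(\emptyset)=0$ and $g_\lambda([n])\le1$.

The error pattern of receiver $i$ has length $O(r)$ and expected weight $o(r)$, so $H(X_i\mid Y,X_{A_i})=o(r)$. Consequently $g_\lambda$ satisfies (7) up to $o(1)$. Also,
$$g_\lambda(B_k)-g_\lambda(B_k\setminus\{j\})=I(X_j;Y\mid X_{T_k})/r.$$
No limit point of $(g_\lambda)$ can satisfy all of (8), since it would certify $\mathbf R$. Hence there is a $\delta>0$ such that, for every large $\lambda$, some prohibited pair has $I(X_j;Y\mid X_{T_k})\ge\delta r$.

This mutual information is the difference between the entropies of the two sides of (1). Distributions on $L$-bit strings at total variation distance $\theta$ have entropies differing by at most $\theta L+1$. Here $L=O(r)$, so for that pair the distance is bounded below by a positive constant.

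Concatenate independent samples of the left sides of (1), one for each prohibited pair, and do the same for the right sides. The two ensembles are efficiently samplable and indistinguishable, and their distance is bounded away from zero for all large $\lambda$. Goldreich [17] proved that such a pair of ensembles exists only if pseudorandom generators exist. This gives 1. ∎

### D. A Problem Whose Feasibility Is Equivalent to Public-Key Encryption

Delivering the last $o(r)$ bits can require a different kind of cryptography. Below, public-key encryption means security against chosen-plaintext attack with negligible decryption error.

**Theorem 7.** The problem
$$(A_1,\dots,A_7)=(\{2\},\{1\},\{4\},\{1,3\},\{1,6\},\{3,5\},\{6\}),\qquad P_1=\{3\},\quad P_4=P_7=\{5\}$$
is feasible under block decoding if and only if public-key encryption exists.

*Proof.* Suppose public-key encryption exists, and hence also a pseudorandom generator. Give every message except $X_6$ length $t$, a sufficiently large polynomial in $\lambda$. Generate $(pk,sk)$ with coins taken from $X_1$. Take a seed $\sigma$ and encryption coins from disjoint parts of $X_3$, and set
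$$E=\big(\mathrm{Enc}_{pk}(\sigma),\ X_5\oplus\mathrm{PRG}(\sigma)\big).$$
Give $X_6$ the length of $E$, which is $t+o(t)$, and send
$$Y=(X_1\oplus X_2,\ X_3\oplus X_4,\ pk,\ X_6\oplus E,\ X_7).$$
All rates tend to $1/4$. Receiver 6 recomputes $E$. Receiver 5 recovers $E$ and decrypts it with $sk$. The other receivers decode directly.

For the pairs $(1,3)$ and $(4,5)$, the unknown $X_6$ masks $E$. For $(1,3)$, the unknown $X_4$ also masks $X_3$. So these two pairs are perfectly secure. For $(7,5)$, the first two components of $Y$ are masked by $X_2$ and $X_4$. We may replace $\mathrm{Enc}_{pk}(\sigma)$ by an encryption of zero, and then $\mathrm{PRG}(\sigma)$ by a uniform string. The resulting view is independent of $X_5$.

Conversely, take a secure family with block decoding and positive rates. Applying (1) to $(4,5)$ and then to $(1,3)$ gives
$$(Y,X_1,X_3,X_5)\approx(Y,X_1,U_3,U_5),\tag{9}$$
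where $U_3,U_5$ are fresh uniform strings. Define an encryption scheme as follows.

- To generate keys, sample all seven messages and put $pk=Y$ and $sk=X_1$.
- To encrypt $z\in\{0,1\}^{t_5}$, draw $U_3,U_5$, compute $C=\psi_6(Y,U_3,U_5)$, and output $(C,z\oplus U_5)$.
- To decrypt, compute the pad as $\psi_5(Y,X_1,C)$.

The equation $\psi_5(Y,X_1,\psi_6(Y,x_3,x_5))=x_5$ is efficiently testable and fails with negligible probability at $(X_3,X_5)$. By (9), it fails with negligible probability at $(U_3,U_5)$. So decryption is correct. Moreover,
$$(Y,C,U_5)\approx(Y,X_6,X_5)\approx(Y,X_6,U)\approx(Y,C,U).$$
The first and last steps use (9) and the correctness of $\psi_6$. The middle step is (1) for $(7,5)$. Thus the pad is pseudorandom given the public key and $C$, and the scheme is secure. ∎

**Remark 2.** In this problem $B_3$ and $B_5$ are closed, so no receiver is blocked. Under bitwise decoding, one-way functions therefore suffice for feasibility.

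## V. Concluding Remarks

The converse results of [6] fall into two groups. The first condition and the S-MAIS bound remain valid against bounded receivers. The S-PM bound and the second condition fail against them as soon as one-way functions exist. For bitwise decoding, and under the assumptions of Theorem 4, the first condition cannot be strengthened, and the S-MAIS bound can be raised to $\beta(\mathcal G^*)$ and no further.

We have not determined the capacity region under block decoding or under perfect secrecy, although Theorem 3 is an outer bound for both. Theorem 7 shows that even feasibility under block decoding is tied to the existence of public-key encryption. It also remains open whether Theorem 2 can be proved without obfuscation.
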